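\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CBF}{\mathcal{CBF}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sinc}{sinc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{A closed-form Archimedean copula with full-range tail dependence in every dimension and a regular likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FRA1 copula of Hua (2026) combines an elementary density with full-range dependence in both bivariate tails. In dimension $d\ge3$, however, its upper tail order omits the interval $[2,d)$, and its likelihood is nonregular where asymptotic independence turns into asymptotic dependence. We construct a two-parameter Archimedean family with neither restriction. Its generator is completely monotone and elementary, and has an elementary inverse. In every dimension $d$, each tail attains every tail order in $[1,d]$ and every tail dependence coefficient in $[0,1)$, monotonically in its own parameter and independently of the other tail. The density is real-analytic in the parameters, the Fisher information is finite and positive definite, and the maximum likelihood estimator is asymptotically normal at every interior point, including both transitions.
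\end{abstract}

\section{Introduction}

In risk modeling it is rarely known in advance whether extremes are asymptotically dependent. It is therefore useful to have one copula family that covers all strengths of dependence in both tails and can be fitted by maximum likelihood. The GGEE copula \citep{Hua2017} and the PPPP copula \citep{Su2017} cover the full bivariate range. So does the model of \citet{Gong2022}, which builds on \citet{Huser2019} and places the transitions inside the parameter space. None of these has a closed-form density. The Archimedean copula of \citet{Hua2011} with inverse gamma frailty has an upper tail order that ranges over $[1,d]$ in dimension $d$. Its generator involves a Bessel function, and its lower tail order is fixed at $\sqrt d$.

The closest earlier result is Propositions 1 and 2 of \citet{Hua2026}. They give a completely monotone generator, elementary together with its inverse, whose bivariate copula FRA1 has full range in both tails. Two gaps remain. First, although FRA1 exists in every dimension, its upper tail order always lies in $[1,2)\cup\{d\}$ (Remark~\ref{rmk:fra1}). Second, its generator is assembled from four pieces. It has a kink in one parameter and is flat in the other at the transitions, and that paper lists the resulting nonregular likelihood as a limitation.

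We close both gaps with one family, called the \emph{all-dimensional full-range} (AFR) copula. It has the following properties.
\begin{enumerate}
\item (Closed form) The generator, its inverse, and the density in each dimension are elementary.
\item (Full range) For every $d\geq 2$, both tail orders exhaust $[1,d]$ and both tail dependence coefficients exhaust $[0,1)$. No completely monotone generator has a tail order outside $[1,d]$.
\item (Separate, monotone control) The parameter $\eta$ governs the lower tail and $\theta$ the upper tail, and independence is a corner of the parameter set.
\item (Regularity) The density is real-analytic in $(\eta,\theta)$, and standard likelihood asymptotics hold at every interior point.
\end{enumerate}
We take three ideas from \citet{Hua2026}: composing one factor for each tail, working in the coordinate $\arcosh$, and the map $N_2$ below, which is the map $\nu_p$ of that paper with another amplitude. The new ingredients are analytic transitions in both tails and an invertible elementary map that carries the upper tail order through all the integers.

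Section~\ref{sec:model} defines the copula, Section~\ref{sec:dep} gives its tails, Section~\ref{sec:mle} treats estimation, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

\subsection{Full-range tail dependence}

Let $(U_1,\dots,U_d)$ have copula $C$, and put
\[
f_L(u)=\mathbb P(\max_i U_i\le u),\qquad f_U(u)=\mathbb P(\min_i U_i>1-u).
\]
The tail dependence coefficients are $\lambda^{(d)}_L=\lim_{u\downarrow0}f_L(u)/u$ and $\lambda^{(d)}_U=\lim_{u\downarrow0}f_U(u)/u$. If $f_L$ and $f_U$ are regularly varying at $0$, their indices $\kappa_L^{(d)}$ and $\kappa_U^{(d)}$ are the tail orders \citep{Ledford1996,Hua2011}. A tail has \emph{full range in dimension $d$} if $(\kappa,\lambda)$ takes every value in $([1,d]\times\{0\})\cup(\{1\}\times(0,1))$.

\subsection{Archimedean copulas and complete monotonicity}

Let $\psi$ be completely monotone with $\psi(0)=1$ and $\psi(\infty)=0$, and let $\phi=\psi^{-1}$. Then $C(\bm u)=\psi(\sum_{i\le d}\phi(u_i))$ is a copula for every $d$ \citep{McNeil2009}, and $\psi(t)=\E e^{-tV}$ for a random variable $V>0$. With $q=1-\psi$, we have $f_L(\psi(t))=\psi(dt)=\E e^{-dtV}$ and
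\begin{equation}\label{eq:fU}
f_U(q(t))=\E(1-e^{-tV})^d=\sum_{j=1}^d(-1)^{j-1}\binom dj q(jt)=\int_{[0,t]^d}|\psi^{(d)}(t_1+\dots+t_d)|\,d\bm t .
\end{equation}
By Jensen's inequality $f_L(u)$ and $f_U(u)$ lie in $[u^d,u]$, so tail orders lie in $[1,d]$. The upper tail depends on $\psi$ near $0$, and the lower tail on $\psi$ near $\infty$ \citep{Charpentier2009}.

\section{The AFR copula}\label{sec:model}

\subsection{The Archimedean generator}

We use the generator
\begin{equation}\label{eq:psi}
\psi_{\eta,\theta}=e^{-B},\qquad B=\Lambda_\eta\circ W_\theta .
\end{equation}
Removable singularities in the formulas below are filled in by continuity.

\emph{The lower tail factor.} For $-1\le\eta<1$, let
\[
b=\frac{\eta^2(1+\eta)}{1-\eta},\qquad w(x)=\frac1b\log\{1+(e^b-1)e^{\eta x}\},\qquad F_\eta(x)=\frac{w(x)+1/w(x)-2}{\eta^2},
\]
\[
X_\eta(s)=1+\eta+\arcosh(2+s),\qquad \Lambda_\eta(s)=F_\eta(X_\eta(s))-F_\eta(X_\eta(0)).
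\]
In particular, $F_0(x)=x^2$ and $\Lambda_{-1}(s)=2s$.

\emph{The upper tail factor.} Write $\sinc z=\sin(\pi z)/(\pi z)$. For $\theta<1$, let
\[
\sigma=\sinc\theta,\qquad P=\sqrt{\theta^2+\sigma^2},\qquad \omega=\pi P,\qquad a=1-\theta\sinc(1-\theta).
\]
With $J(\nu)=\nu+1/\nu$, $J^{-1}(\ell)=(\ell+\sqrt{\ell^2-4})/2$ and $\tau_c(\ell)=\log(e^\ell+c)$, define
\begin{align*}
N_1(x)&=\frac{M(Px+6)-6}{P},\qquad M=\tau_{\sin\omega-\cos\omega}\circ J\circ\tau_{\cos\omega}\circ J^{-1},\\
N_2(x)&=\frac1{|\theta|}\arcosh\Big(\cosh\theta x+\frac{\theta^2\sigma}2\Big),\\
N_3(x)&=\frac1\theta\log\Big\{\frac2a\Big[\Big(1+\frac{e^{\theta x}}2\Big)^a-1\Big]\Big\}.
\end{align*}
At $\theta=0$ the last two maps are $\sqrt{x^2+1}$ and $x$. Put $N=N_3\circ N_2\circ N_1$ and
\[
Y_\theta(s)=2+\arcosh\{(2-\theta)(1+s)\},\qquad
W_\theta(t)=\frac1{\exp\{N(Y_\theta(1/t))-N(Y_\theta(0))\}-1}.
\]
We also set $W_{-\infty}(t)=t$, and we write $\Omega=(-1,1)\times(-\infty,1)$.

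The three maps have different roles. The map $N_3$ produces asymptotic dependence when $\theta>0$. For $\theta\le0$, the map $N_2$ produces the tail order $1-\theta$. Its amplitude $\sigma$ changes sign at each negative integer, to keep $\psi$ completely monotone, and therefore vanishes there. The map $N_1$ supplies the correct order at exactly those points, since $P\ge|\theta|$ with equality if and only if $\sigma=0$.

\begin{prop}\label{prop:gen}
For $-1\le\eta<1$ and $-\infty\le\theta<1$, the function $\psi_{\eta,\theta}$ is completely monotone with $\psi_{\eta,\theta}(0)=1$ and $\psi_{\eta,\theta}(\infty)=0$. Both $\psi_{\eta,\theta}$ and its inverse are elementary. For every $d\ge2$, the copula density $c_{\eta,\theta}(\bm u)$ is elementary, positive, and jointly real-analytic on $\Omega\times(0,1)^d$. Moreover, $W_\theta(t)\to t$ as $\theta\to-\infty$, and $(\eta,\theta)=(-1,-\infty)$ gives the independence copula.
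\end{prop}

The proof is in Appendix~\ref{app:gen}.

\subsection{Closed-form status of the AFR copula}

Every step in the definition is inverted explicitly in Appendix~\ref{app:closed}. Hence the distribution function, the density, the $h$-function and Blomqvist's beta have closed forms. As for FRA1, the inverse $h$-function requires the root of a monotone function. Table~\ref{tab} compares the two families.

\begin{table}[h]
\centering
\caption{FRA1 and AFR in dimension $d$.}\label{tab}
\begin{tabular}{lll}
\toprule
 & FRA1 & AFR\\
\midrule
Generator, inverse, density & elementary & elementary\\
Upper tail orders & $[1,2)\cup\{d\}$ & $[1,d]$\\
Dependence on $(\eta,\theta)$ & four pieces & real-analytic\\
Likelihood at the transitions & nonregular & regular\\
\bottomrule
\end{tabular}
\end{table}

\section{Dependence properties}\label{sec:dep}

\begin{prop}\label{prop:tail}
For $-1\le\eta<1$, $-\infty\le\theta<1$ and every $d\ge2$, the tail orders and tail dependence coefficients of the AFR copula exist, and
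\begin{align*}
\kappa_U^{(d)}&=\min\{d,\max(1-\theta,1)\}, &
\lambda_U^{(d)}&=\begin{cases}0,&\theta\le0,\\ \sum_{j=1}^d(-1)^{j-1}\binom dj j^{a},&\theta>0,\end{cases}\\
\kappa_L^{(d)}&=\max\{d^{-\eta},1\}, &
\lambda_L^{(d)}&=\begin{cases}0,&\eta\le0,\\ d^{-(1-\eta)/\{\eta^3(1+\eta)\}},&\eta>0.\end{cases}
\end{align*}
Each coefficient increases continuously and strictly from $0$ to $1$ as its parameter runs through $(0,1)$. Thus both tails have full range in every dimension, and they can be prescribed independently.
\end{prop}

The proof is in Appendix~\ref{app:tail}.

\begin{rmk}\label{rmk:fra1}
We verify the entry for FRA1 in Table~\ref{tab}, using its own parameter $\theta\in[-1,1)$. For $-1<\theta<0$, Appendix C of \citet{Hua2026} gives $q(t)=t-ct^{1-\theta}+o(t^{1-\theta})$ with $c>0$. The $d$th difference of $t^{1-\theta}$ does not vanish, so \eqref{eq:fU} gives $\kappa_U^{(d)}=1-\theta\in(1,2)$. For $\theta\ge0$ the bivariate order is $1$. H\"older's inequality $\E Z^d\ge(\E Z^2)^{d-1}/(\E Z)^{d-2}$, with $Z=1-e^{-tV}$, then gives order $1$ for all $d$. For $\theta=-1$ the generator is analytic at $0$, and the order is $d$.
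\end{rmk}

\section{Maximum likelihood estimation}\label{sec:mle}

Analyticity alone does not make a likelihood regular, because the scores could vanish, be collinear, or fail to be square integrable. None of this happens here. Write $\gamma=(\eta,\theta)$, and let $\nabla$ denote the gradient in $\gamma$.

\begin{prop}\label{prop:mle}
Fix $d\ge2$. The model $\{c_\gamma:\gamma\in\Omega\}$ is identifiable and differentiable in quadratic mean. Its Fisher information $I(\gamma)$ is finite, continuous and positive definite on $\Omega$. Let $K\subset\Omega$ be compact with $\gamma_0$ in its interior, and let $\hat\gamma_n$ maximize over $K$ the likelihood of $n$ independent observations from $c_{\gamma_0}$. Then
\[
\sqrt n\,(\hat\gamma_n-\gamma_0)\ \xrightarrow{\ \mathcal D\ }\ \mathcal N\big(0,I(\gamma_0)^{-1}\big).
\]
\end{prop}

The proof is in Appendix~\ref{app:mle}. The statement includes $\eta_0=0$ and $\theta_0=0$. Within the model, asymptotic independence of either tail can therefore be tested by a one-sided Wald test with normal critical values.

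\section{Concluding remarks}\label{sec:end}

One elementary Archimedean family with two parameters attains the full range of both tails in all dimensions and has a regular likelihood. The results are asymptotic, and we have not studied the fit to data. The numerical constants were chosen to keep the proofs short. In particular, $N_1$ is a small correction, so an integer order with $2\le\kappa_U^{(d)}<d$ becomes visible only far out in the tail. Proposition~\ref{prop:mle} assumes known margins. The monotonicity in Proposition~\ref{prop:tail} concerns the tails, and we do not claim a concordance ordering.

\appendix

\section{Proof of Proposition \ref{prop:gen}}\label{app:gen}

Let $\HH$ be the open upper half-plane and $\CBF$ the class of complete Bernstein functions. We use the following facts; see Chapters 3 and 6 of \citet{Schilling2012}, especially Theorem 6.2.
\begin{enumerate}
\item[(S1)] A continuous $B:[0,\infty)\to[0,\infty)$ with $B(0)=0$ is in $\CBF$ if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ and maps $\HH$ into $\HH$. Then
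$B(z)=b_0z+\int_{(0,\infty)} z(z+r)^{-1}\rho(dr)$ with $b_0\ge0$ and $\rho\ge0$.
\item[(S2)] If such a $B$ extends continuously from $\HH$ to an interval of the negative axis, then on the corresponding interval $\rho(dr)=\Im B(-r+i0)\,dr/(\pi r)$.
\item[(S3)] For such a $B$, the function $\psi=e^{-B}$ is completely monotone. By Fa\`a di Bruno's formula, $|\psi^{(k)}|=\psi\,Q_k(|B'|,\dots,|B^{(k)}|)$. Here $Q_k$ is a polynomial with nonnegative coefficients, homogeneous of degree $k$ when $B^{(j)}$ has weight $j$, and it contains the terms $|B'|^k$ and $|B^{(k)}|$.
\end{enumerate}
Recall that $\arcosh$ maps $\HH$ onto $\{\Re x>0,\ 0<\Im x<\pi\}$. We write $\xi=\Re x$. The letters $c$ and $C$ denote positive constants that are locally uniform in the parameters.

\begin{lemma}\label{lem:lower}
For $-1\le\eta<1$, $\Lambda_\eta$ is in $\CBF$ and maps $\HH$ into $\HH$. It is analytic in $(\eta,s)$ near each point of $[-1,1)\times[0,\infty)$. Moreover, $F_\eta(x)=x^2+O(\eta^2)$ as $\eta\to0$, locally uniformly in $x$, and
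\begin{equation}\label{eq:Fprime}
F_\eta'(x)\ge(2+b)^{-2},\qquad x\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
The function $b^{-1}\log\{1+(e^b-1)\zeta\}$ is analytic in $(b,\zeta)$ for $b\ge0$ and $\zeta>0$. It equals $\zeta$ when $b=0$, and $1$ when $\zeta=1$. Hence $\log w=\eta x+O(\eta^3)$. The analyticity and the expansion follow from $F_\eta=4\eta^{-2}\sinh^2(\frac12\log w)$. The remaining claims are immediate for $\eta\in\{-1,0\}$, so we exclude these values.

Put $z=(e^b-1)e^{\eta x}$ and $L=z/\{(1+z)\log(1+z)\}$. Then
\begin{equation}\label{eq:L}
w'=\eta wL,\qquad F_\eta'=\frac{(w-1/w)L}{\eta},\qquad L=\frac{1-e^{-bw}}{bw}.
\end{equation}
For real $x$ we have $L\ge1/(1+bw)$, and $w(0)=1$. Let $x\ge0$. If $\eta<0$, then $w\le1$ and $L\ge1/(1+b)$, so $\log(1/w)\ge|\eta|x/(1+b)$ and $F_\eta'\ge2x/(1+b)^2$. If $\eta>0$, then $w\ge1$ and $wL\ge1/(1+b)$, so $w\ge1+\eta x/(1+b)$ and $F_\eta'\ge x/\{(1+b)(1+b+\eta x)\}$. This proves \eqref{eq:Fprime}.

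Now let $s\in\HH$ and $x=X_\eta(s)$, so that $\xi>1+\eta$ and $0<\Im x<\pi$. If $\eta>0$, then $z\in\HH$ and $w\in\HH$. Also $e^b-1<|z|=|e^{bw}-1|\le e^{b|w|}-1$, so $|w|>1$. If $\eta<0$, then $\Im w<0$. Since $b<|\eta|(1+\eta)$, we have $|z|<1-e^{-b}$, so $b|w|\le-\log(1-|z|)<b$ and $|w|<1$. In both cases $\Im(w+1/w)=(1-|w|^{-2})\Im w>0$, and (S1) applies.
\end{proof}

Let $\Sigma_r=\{\Re x\ge r,\ 0\le\Im x\le\pi\}$. We call a family of maps indexed by $\theta<1$ \emph{admissible on $\Sigma_r$} if the following conditions hold:
\begin{itemize}
\item it extends holomorphically in $(\theta,x)$ near each point of $(-\infty,1)\times\Sigma_r$;
\item each map is real and increasing on $[r,\infty)$, and its derivative has no zero in $\Sigma_r$;
\item each map sends points of $\Sigma_r$ with $0<\Im x<\pi$ into the strip $0<\Im x<\pi$.
\end{itemize}

\begin{lemma}\label{lem:N1}
$N_1$ is admissible on $\Sigma_2$, and there $|N_1(x)-x|\le0.004\,e^{-P\xi}/P\le0.01$. For $\xi\ge2$,
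\[
\pi-\Im N_1(\xi+i\pi)\ge c\,\xi^{-2}e^{-P\xi}.
\]
\end{lemma}

\begin{proof}
We have $P\ge1/2$, because $\sigma\ge2/\pi$ when $|\theta|\le1/2$. Let $\Re\ell\ge6$, and let $\nu$ be the root of $J(\nu)=\ell$ with $|\nu|>1$. Then $|\nu|\ge5$ and $\Re\nu\ge5.8$. For $0\le v\le1$, put
\[
\nu_v=\nu+\log(1+v\cos\omega\,e^{-\nu}),\qquad z_v=1/\nu_v .
\]
Then $|\nu_v-\nu|<0.01$ and $|z_v|\le1/5$. With $\chi(z)=(1-z^2)e^z$, we have $\frac{d}{dv}e^{J(\nu_v)}=\chi(z_v)\cos\omega$. Integrating over $v$ gives
\begin{equation}\label{eq:M}
M(\ell)=\ell+\log(1+Ze^{-\ell}),\qquad Z=\sin\omega+\cos\omega\int_0^1\{\chi(z_v)-1\}\,dv .
\end{equation}
Since $\chi'(z)=1-\sum_{n\ge1}(n^2+n-1)z^n/n!$, for $|z|\le1/5$ we have
\begin{equation}\label{eq:chi}
|\chi'(z)-1|\le1-\chi'(1/5)<\tfrac13,\qquad |\chi(z)-1|\le\tfrac43|z| .
\end{equation}
Thus $|Z|\le19/15$, and the bound on $|N_1(x)-x|$ holds on the whole half-plane $\xi\ge0$. Cauchy's estimate gives $|N_1'-1|\le0.01$ on $\Sigma_2$. Hence $\Im N_1$ increases strictly along vertical segments.

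The line $\Im x=\pi$ corresponds to $\Im\ell=\omega$. On this line $\Im\nu\ge\omega\ge\pi/2$, so $\Im\nu_v\ge3/2$ and $\Im z_v\le-\frac32|z_v|^2$. Integrating $\chi'$ vertically from the real axis and using \eqref{eq:chi}, we get $\Im\chi(z_v)\le-|z_v|^2$. Therefore
\begin{align*}
-\Im(Ze^{-i\omega})
&=\int_0^1\big[\sin^2\omega+\sin\omega\cos\omega\,\Re\{\chi(z_v)-1\}-\cos^2\omega\,\Im\chi(z_v)\big]dv\\
&\ge\int_0^1\big[\sin^2\omega-\tfrac43|z_v\sin\omega\cos\omega|+|z_v|^2\cos^2\omega\big]dv\\
&\ge\frac13\int_0^1\big[\sin^2\omega+|z_v|^2\cos^2\omega\big]dv\ \ge\ \frac1{3(|\ell|+1)^2}.
\end{align*}
By \eqref{eq:M}, $\omega-\Im M(\ell)\ge e^{-\Re\ell}/\{6(|\ell|+1)^2\}$, which is the last claim. Together with the vertical monotonicity and the holomorphy of \eqref{eq:M}, it gives admissibility.
\end{proof}

\begin{lemma}\label{lem:N2}
$N_2$ is admissible on $\Sigma_{3/2}$, and there $|N_2(x)-x|\le|\sigma|/2\le1/2$ and
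\[
\pi-\Im N_2(x)\ge c\,\big(\pi-\Im x+\sigma^2\xi^{-2}e^{-|\theta|\xi}\big).
\]
\end{lemma}

\begin{proof}
Consider the differential equation
\begin{equation}\label{eq:ode}
y'(v)=f(y(v)),\qquad y(0)=x,\qquad f(y)=\frac{\sigma\theta}{2\sinh\theta y}.
\end{equation}
For $\Re y>0$ we have $|f(y)|\le|\sigma|/(2\Re y)$, so $(\Re y(v))^2\ge\xi^2-v$. The solution therefore exists on $[0,1]$, stays in $\Re y>1$, and moves by at most $|\sigma|/2$. Along it, $\cosh\theta y=\cosh\theta x+v\theta^2\sigma/2$, or $y^2=x^2+v$ if $\theta=0$. Hence $N_2(x)=y(1)$. As a flow map, $N_2$ is holomorphic in $(\theta,x)$, has nonzero derivative, is increasing on the real axis, and preserves $\Im x>0$.

If $\sigma=0$, then $N_2$ is the identity. Otherwise, for $\Im y=\pi$, the inequality $|\sinh z|\le|z|\cosh(\Re z)$ gives
\[
-\Im f(y)=\frac{\pi\sigma^2}{2}\,\frac{\theta^2\cosh(\theta\Re y)}{|\sinh\theta y|^2}\ \ge\ \frac{\pi\sigma^2e^{-|\theta|\Re y}}{2|y|^2}>0 .
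\]
So a trajectory that starts below this line stays below it. By Cauchy's estimate, $|f'|\le2$ on $\Re y\ge1$. Hence $\delta(v)=\pi-\Im y(v)$ satisfies $\delta'\ge-\Im f(\Re y+i\pi)-2\delta$. Integrating $(e^{2v}\delta)'$ over $[0,1]$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:N3}
$N_3$ is admissible on $\Sigma_1$, and there
\[
\Im N_3(x)\ge\min(a,\tfrac12)\Im x,\qquad \pi-\Im N_3(x)\ge\tfrac12(\pi-\Im x).
\]
\end{lemma}

\begin{proof}
Note that $1-a=\theta\sin(\pi\theta)/\{\pi(1-\theta)\}$. On $[0,1)$, $a$ decreases strictly from $1$ to $0$, since $\theta$ and $\sinc(1-\theta)$ both increase from $0$ to $1$. For $\theta<0$ we have $|a-1|<1/\pi$. With $\zeta=e^{\theta x}/2$,
\begin{equation}\label{eq:g}
N_3(x)=x+\frac{\log g}{\theta},\qquad g=\int_0^1(1+v\zeta)^{a-1}dv,\qquad N_3'(x)=1+\frac{\zeta\partial_\zeta g}{g}=\frac{(1+\zeta)^{a-1}}{g}.
\end{equation}
If $0<\theta<1$, the argument of the integrand lies in $[-(1-a)\theta\Im x,0]$, an interval of length less than $\pi$. So $g\ne0$ and its argument lies in the same interval. This gives $a\Im x\le\Im N_3(x)\le\Im x$.

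If $\theta<0$, then $|\zeta|\le1/2$. So $|v\zeta/(1+v\zeta)|\le1$, and the argument of the integrand lies in $[-1/6,1/6]$. Hence $g\ne0$ and $|N_3'-1|\le|a-1|/\cos(1/6)<1/2$. On $\Im x=\pi$, the quantity $\theta^{-1}\arg g$ has the sign of $(a-1)\sin(\pi\theta)/\theta\le0$, so $\Im N_3\le\pi$ there. Integrating $\Re N_3'\ge1/2$ vertically from each edge of the strip gives the two inequalities.

At $\theta=0$ we have $g\equiv1$, so the singularity in \eqref{eq:g} is removable. The other admissibility conditions follow from \eqref{eq:g}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
By Lemmas \ref{lem:N1}--\ref{lem:N3}, $N$ is admissible on $\Sigma_2$, and $N(x)\to\infty$ as $x\to\infty$. Hence $s\mapsto\exp\{N(Y_\theta(s))-N(Y_\theta(0))\}-1$ maps $\HH$ into $\HH$ and increases from $0$ to $\infty$ on $[0,\infty)$. The same is then true of $W_\theta$ and, by Lemma~\ref{lem:lower}, of $B$. By reflection and (S1), $B\in\CBF$, and by (S3), $\psi$ is completely monotone. Since $2-\theta>1$, the function $Y_\theta$ is analytic at $0$. Consequently,
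\begin{equation}\label{eq:Winf}
W_\theta(t)/t\ \text{ is analytic in $(\theta,1/t)$, and positive, near $1/t=0$.}
\end{equation}

The generator is jointly analytic in $(\eta,\theta,t)$ for $t>0$, and none of its $t$-derivatives vanishes. The inverse function theorem and Appendix~\ref{app:closed} give the claims about $\phi$ and the density.

As $\theta\to-\infty$, Lemmas \ref{lem:N1} and \ref{lem:N2} and \eqref{eq:g} show that $N(x)-x\to0$ uniformly on $[2,\infty)$. Also $Y_\theta(s)-Y_\theta(0)\to\log(1+s)$, so $W_\theta(t)\to t$. Finally, $\psi_{-1,-\infty}(t)=e^{-2t}$.
\end{proof}

\section{Details of the closed-form expressions}\label{app:closed}

We have $\phi(u)=W_\theta^{-1}(\Lambda_\eta^{-1}(-\log u))$, where
\begin{align*}
F_\eta^{-1}(y)&=\frac1\eta\log\frac{e^{bw}-1}{e^b-1}\quad\text{with } w=\exp\{2\arsinh(\eta\sqrt y/2)\},\\
\Lambda_\eta^{-1}(y)&=\cosh\{F_\eta^{-1}(y+F_\eta(X_\eta(0)))-1-\eta\}-2,\\
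N_1^{-1}(y)&=\{M^{-1}(Py+6)-6\}/P,\qquad M^{-1}=J\circ\tau_{-\cos\omega}\circ J^{-1}\circ\tau_{\cos\omega-\sin\omega},\\
N_2^{-1}(y)&=|\theta|^{-1}\arcosh(\cosh\theta y-\theta^2\sigma/2),\\
N_3^{-1}(y)&=\theta^{-1}\log\{2(1+ae^{\theta y}/2)^{1/a}-2\},\\
W_\theta^{-1}(s)&=\Big[\frac{\cosh\{N^{-1}(N(Y_\theta(0))+\log(1+1/s))-2\}}{2-\theta}-1\Big]^{-1}.
\end{align*}
The exceptional cases are $F_0^{-1}(y)=\sqrt y$, $\Lambda_{-1}^{-1}(y)=y/2$ and, at $\theta=0$, $N_2^{-1}(y)=\sqrt{y^2-1}$ and $N_3^{-1}(y)=y$. With $t_i=\phi(u_i)$ and $T=\sum_i t_i$, the density is
\begin{equation}\label{eq:dens}
c_{\eta,\theta}(\bm u)=\frac{\psi^{(d)}(T)}{\prod_{i=1}^d\psi'(t_i)} .
\end{equation}
For $d=2$, the $h$-function is $\psi'(T)/\psi'(t_2)$ and Blomqvist's beta is $4\psi(2\phi(1/2))-1$. Derivatives of elementary functions are elementary, so all of these are closed forms.

\section{Proof of Proposition \ref{prop:tail}}\label{app:tail}

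We prove estimates that are locally uniform in the parameters, because Appendix~\ref{app:mle} needs them in that form. Fix $\eta_0\in[-1,1)$ and a finite $\theta_0<1$. Put
\[
m=\begin{cases}a(\theta_0),&\theta_0>0,\\1,&\theta_0\le0,\end{cases}\qquad p=\max(-\theta_0,0),\qquad\alpha=m+p .
\]
Thus $m=\min(\alpha,1)$.

\begin{lemma}\label{lem:large}
Let $\varepsilon>0$. The following hold for $\theta$ in a neighborhood of $\theta_0$, for $|\Im x|\le\pi$, and for all $\xi$ beyond a common threshold.
\begin{enumerate}
\item[(a)] If $\theta_0\ne0$, then $N$ is holomorphic in $(\theta,x)$ for complex $\theta$ near $\theta_0$, and for such $\theta$,
\[
N(x)=\begin{cases}x+O(e^{-(p-\varepsilon)\xi}),&\theta_0<0,\\ ax+\theta^{-1}\log(2^{1-a}/a)+O(e^{-c\xi}),&\theta_0>0.\end{cases}
\]
\item[(b)] For real $\theta$, $|N(x)-mx|\le\varepsilon\xi$ and $|N'(x)|+|\partial_\theta N(x)|\le C\xi$.
\item[(c)] For real $\theta$, $\sin\Im N(\xi+i\pi)\ge e^{-(p+\varepsilon)\xi}$.
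\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is small. For (a) and (b) we work in the wider strip $|\Im x|\le4$, which leaves room for composition and for Cauchy's estimate.

(a) For complex $\theta$ near $\theta_0$ and large $\xi$, the quantity $Z$ in \eqref{eq:M} is bounded. So $N_1(x)-x=O(e^{-(P(\theta_0)-\varepsilon)\xi})$; this holds for $\theta_0=0$ too. If $\theta_0\ne0$, then \eqref{eq:ode} gives $N_2(x)-x=O(e^{-(|\theta_0|-\varepsilon)\xi})$. If $\theta_0<0$, then $N_3(x)-x=O(|\zeta|)$. If $\theta_0>0$, then
\[
N_3(x)=ax+\theta^{-1}\log(2^{1-a}/a)+\theta^{-1}\log\{(1+1/\zeta)^a-\zeta^{-a}\}.
\]
Since $P(\theta_0)\ge|\theta_0|$, composing these expansions proves (a).

(b) For $\theta_0\ne0$, use (a) and Cauchy's estimate. Let $\theta_0=0$. By Cauchy's estimate, $N_1(x)-x$ and its first derivatives in $\theta$ and $x$ are bounded. The function $z/\sinh z$ and its derivative are bounded on $|\Im z|\le|\Re z|$. So $f$, $\partial_yf$ and $\partial_\theta f$ are bounded, and by Gronwall's inequality so are $N_2(x)-x$ and its first derivatives.

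For small $\theta$ we have $|\arg\zeta|\le1$, and the integrand in \eqref{eq:g} has argument in $[-1/2,1/2]$ for all $a\in[1/2,3/2]$. Differentiating under the integral gives
\[
\partial_a\log g=O(1+|\theta|\xi),\qquad\zeta\partial_\zeta\log g=O(|a-1|).
\]
Now $g=1$ when $a=1$, while $a-1=O(\theta^2)$ and $da/d\theta=O(|\theta|)$. Hence $\log g=O(\theta^2(1+|\theta|\xi))$, and
\[
N_3(x)-x=O(|\theta|\xi),\qquad N_3'=O(1),\qquad\partial_\theta N_3=O(\xi).
\]
The chain rule proves (b).

(c) If $\theta_0>0$, then $\Im N(\xi+i\pi)\to a\pi\in(0,\pi)$ uniformly, by (a). For any $\theta_0$, Lemmas \ref{lem:N1}--\ref{lem:N3} give $\Im N(\xi+i\pi)\ge c$ and
\[
\pi-\Im N(\xi+i\pi)\ge c\,\xi^{-2}\big(e^{-P\xi}+\sigma^2e^{-|\theta|\xi}\big).
\]
If $\theta_0\le0$, then either $\sigma(\theta_0)\ne0$ or $P(\theta_0)=p$. In both cases (c) follows.
\end{proof}

\begin{lemma}\label{lem:zero}
Let $\beta_0=m$ and $\beta_k=\min(\alpha-k,0)$ for $k\ge1$. For every $k\ge0$ and $\varepsilon>0$, there are a neighborhood of $(\eta_0,\theta_0)$ and $t_0>0$ such that, on this neighborhood and for $t\le t_0$,
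\[
t^{\beta_k+\varepsilon}\le|q^{(k)}(t)|\le t^{\beta_k-\varepsilon},\qquad|\nabla q^{(k)}(t)|\le t^{\beta_k-\varepsilon}.
\]
\end{lemma}

\begin{proof}
It suffices to prove the bounds up to constant factors and with a fixed multiple of $\varepsilon$. For small $z$,
\[
x:=Y_\theta(1/z)=-\log z+h(\theta,z),
\]
where $h$ is holomorphic near $(\theta_0,0)$ and real for real arguments. Also, $1-e^{-\Lambda_\eta(s)}$ is holomorphic near $(\eta_0,0)$ and vanishes at $s=0$.

\emph{Upper bounds.} Let $|z-t|\le t/2$. If $\theta_0\ge0$, then $\alpha=m\le 1$, and Lemma~\ref{lem:large}(b) shows that $W_\theta(z)$ and $\partial_\theta W_\theta(z)$ are $O(t^{m-2\varepsilon})$. So are $q(z)$ and $\nabla q(z)$, and Cauchy's estimate in $z$ gives the claim.

If $\theta_0<0$, then Lemma~\ref{lem:large}(a) gives, for complex $\theta$ near $\theta_0$,
\[
W_\theta(z)=\frac{z}{e^{h(\theta,z)-N(Y_\theta(0))}-z}+O(t^{1+p-\varepsilon}).
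\]
Thus $q(z)=q_0(\gamma,z)+O(t^{\alpha-\varepsilon})$, where $q_0$ is holomorphic near $(\eta_0,\theta_0,0)$ and vanishes at $z=0$. Cauchy's estimate in $\gamma$ and $z$ gives the claim.

\emph{Lower bounds.} At $z=-r+i0$ we have $x=\xi-i\pi$ with $\xi=\log(1/r)+O(1)$. Put $\Delta=N(x)-N(Y_\theta(0))$. By Lemma~\ref{lem:large}(b) and (c), $W_\theta(z)\to0$ as $r\to0$, and
\[
\Im W_\theta(z)=\frac{|e^\Delta|\sin\Im N(\xi+i\pi)}{|e^\Delta-1|^2}\ge c\,r^{\alpha+2\varepsilon}.
\]
The function $\Lambda_\eta$ is real-analytic at $0$ with $\Lambda_\eta'(0)>0$, so $\Im B(z)\ge c\,r^{\alpha+2\varepsilon}$ as well. By (S1) and (S2), for $k\ge1$,
\[
|B^{(k)}(t)|\ge\frac{k!}{\pi}\int_t^{2t}\frac{\Im B(-r+i0)}{(t+r)^{k+1}}\,dr\ge c\,t^{\alpha-k+2\varepsilon}.
\]
By (S3), $|\psi^{(k)}|\ge\psi|B^{(k)}|$, and by monotonicity $|\psi^{(k)}(t)|\ge|\psi^{(k)}(1)|\ge c$. This proves the lower bound for $k\ge1$. For $k=0$, use $q(t)\ge t|\psi'(t)|$ and $1+\beta_1=m$.
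\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
\emph{Part I: Regular variation.} Consider functions built from real constants and the variable by arithmetic operations, $\exp$ and $\log$. They are closed under differentiation, and each is eventually monotone \citep{Hardy1910}. The functions $f_L$ and $f_U$ are of this kind, so $uf'(u)/f(u)$ has a limit in $[-\infty,\infty]$ as $u\downarrow0$ for $f=f_L,f_U$. By l'H\^opital's rule this limit equals $\lim\log f(u)/\log u$, which lies in $[1,d]$. Hence $f$ is regularly varying with that index, and only logarithmic asymptotics are needed.

\emph{Part II: Upper tail.} If $\theta=-\infty$, then $\psi$ is analytic at $0$, and \eqref{eq:fU} gives $\kappa_U^{(d)}=d$. Otherwise take $(\eta_0,\theta_0)=(\eta,\theta)$. By \eqref{eq:fU},
\[
t^d|\psi^{(d)}(dt)|\le f_U(q(t))\le\int_0^{dt}s^{d-1}|\psi^{(d)}(s)|\,ds .
\]
Lemma~\ref{lem:zero} gives $f_U(q(t))=t^{\min(\alpha,d)+o(1)}$ and $q(t)=t^{m+o(1)}$. So $\kappa_U^{(d)}=\min(\alpha,d)/m$, which is the stated value.

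Next, $N(x)-mx$ has a finite limit as $x\to\infty$. This follows from Lemma~\ref{lem:large}(a) if $\theta\ne0$, and directly from the definitions if $\theta=0$. Hence $q(t)$ is asymptotic to a positive multiple of $t^m$, and \eqref{eq:fU} gives
\[
\lambda_U^{(d)}=\sum_{j=1}^d(-1)^{j-1}\binom djj^m .
\]
The sum equals $0$ at $m=1$ and $1$ at $m=0$. For $0<m<1$, the binomial theorem shows that it equals $d\,\E(1-e^{-G})^{d-1}$, where $G$ is gamma distributed with shape $1-m$ and scale $1$. This is strictly increasing in the shape, and therefore in $\theta\in(0,1)$.

\emph{Part III: Lower tail.} We have $\kappa_L^{(d)}=\lim_{t\to\infty}B(dt)/B(t)$ and $\lambda_L^{(d)}=\lim_{t\to\infty}e^{B(t)-B(dt)}$. By \eqref{eq:Winf}, $x=X_\eta(W_\theta(t))=\log t+\text{const}+o(1)$.
\begin{itemize}
\item If $\eta<0$, then $w\sim\text{const}\cdot e^{\eta x}$ and $B(t)\sim\text{const}\cdot t^{-\eta}$. So $\kappa_L^{(d)}=d^{-\eta}$ and $\lambda_L^{(d)}=0$.
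\item If $\eta=0$, then $B(t)=x^2-\text{const}$. So $B(dt)/B(t)\to1$ and $B(dt)-B(t)\to\infty$.
\item If $\eta>0$, then $w=\eta x/b+\text{const}+o(1)$ and $B(t)=(\eta b)^{-1}\log t+\text{const}+o(1)$. So $\kappa_L^{(d)}=1$ and $\lambda_L^{(d)}=d^{-1/(\eta b)}$.
\end{itemize}
Finally, $\eta b$ increases strictly from $0$ to $\infty$ on $(0,1)$.
\end{proof}

\section{Proof of Proposition \ref{prop:mle}}\label{app:mle}

Fix $\gamma_0\in\Omega$. For $\eta\ne0$, differentiation gives, with $L$ as in \eqref{eq:L} and $b'=db/d\eta$,
\begin{equation}\label{eq:deta}
\partial_\eta F_\eta=\frac{(w-1/w)\,\partial_\eta\log w}{\eta^2}-\frac{2F_\eta}{\eta},\qquad
\partial_\eta\log w=L\Big(x+\frac{b'}{1-e^{-b}}\Big)-\frac{b'}b .
\end{equation}

\begin{lemma}\label{lem:inf}
For each $k\ge0$, uniformly for $\gamma$ near $\gamma_0$ and large $t$,
\[
tB'(t)\ge c,\qquad t^k\big(|B^{(k)}(t)|+|\nabla B^{(k)}(t)|\big)\le C(1+B(t))^4 .
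\]
\end{lemma}

\begin{proof}
By \eqref{eq:Winf}, $x(z)=X_\eta(W_\theta(z))$ is $\log z$ plus a function that is analytic in $(\gamma,1/z)$ and real for real arguments. On the disc $|z-t|\le t/2$ we thus have $|\Im x|\le1$, $\nabla x=O(1)$ and $zx'(z)\to1$. So \eqref{eq:Fprime} gives $tB'(t)\ge c$, and hence $|x|\le C(1+B(t))$. By (S1), $|B(z)|\le3B(t)$ on the disc. Cauchy's estimate then bounds $t^kB^{(k)}(t)$, and also $zB'(z)$ on $|z-t|\le t/4$, by $CB(t)$.

We claim that
\begin{equation}\label{eq:claim}
|\partial_\eta F_\eta(x)|\le C|x|^3(1+|F_\eta(x)|).
\end{equation}
Suppose first that $|\eta x|\le1$. For complex $\tilde\eta$ with $|\tilde\eta|\le2/|x|$, we have $b=O(|x|^{-2})$ and $w=e^{\tilde\eta x}(1+O(|x|^{-2}))$. So $F_{\tilde\eta}(x)$ is holomorphic in $\tilde\eta$ and is $O(|x|^2)$ on the boundary circle. Cauchy's estimate gives \eqref{eq:claim}.

Suppose next that $|\eta x|>1$. The function $L$ is bounded on the sector where its variable has argument at most $1$ in absolute value, and $b'/b=2/\eta+O(1)$. So $\partial_\eta\log w=O(|x|)$. Since $|w-1/w|\le|w+1/w|+2\le\eta^2|F_\eta|+4$, the first formula in \eqref{eq:deta} gives \eqref{eq:claim}.

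Finally,
\[
\nabla B(z)=(\partial_\eta F_\eta(x),0)+\frac{B'(z)}{x'(z)}\nabla x-\nabla\{F_\eta(X_\eta(0))\}.
\]
This is $O((1+B(t))^4)$ on $|z-t|\le t/4$, and Cauchy's estimate completes the proof.
\end{proof}

\begin{lemma}\label{lem:env}
For each $\delta>0$, there is a neighborhood of $\gamma_0$ on which
\[
|\nabla\log c_\gamma(\bm u)|\le\Gamma(\bm u):=C\prod_{i=1}^d\{u_i(1-u_i)\}^{-2\delta}.
\]
\end{lemma}

\begin{proof}
Put $H(u)=\{u(1-u)\}^{-\delta}$ and
\[
A(t)=\frac{|\nabla\psi(t)|}{t|\psi'(t)|}+\sum_{k\in\{1,d\}}\frac{|\nabla\psi^{(k)}(t)|+t|\psi^{(k+1)}(t)|}{|\psi^{(k)}(t)|}.
\]
We have $1+\beta_1=\beta_0$ and $1+\beta_{k+1}\ge\beta_k$. For small $t$, Lemma~\ref{lem:zero} therefore gives $A(t)\le Ct^{-2\varepsilon}\le Cq(t)^{-4\varepsilon/m}$, provided $\varepsilon\le m/2$. For large $t$, (S3) and Lemma~\ref{lem:inf} give $t^kQ_k\ge c$, and they bound $t^kQ_k$ and $t^k|\nabla Q_k|$ by a power of $1+B(t)$. So $A(t)$ is bounded by a power of $1-\log\psi(t)$. On the remaining compact range $A$ is bounded by continuity. Taking $\varepsilon$ small, we obtain $A(t)\le CH(\psi(t))$ for all $t>0$.

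In \eqref{eq:dens}, $\nabla\log t_i=-\nabla\psi(t_i)/\{t_i\psi'(t_i)\}$, and $\nabla\log T$ is a convex combination of these vectors. Hence
\[
|\nabla\log c_\gamma(\bm u)|\le\Big(A(T)+\sum_iA(t_i)\Big)\big(1+\max_iA(t_i)\big).
\]
Since $B$ is increasing and subadditive, $\prod_iu_i\le\psi(T)\le u_1$. Thus $H(\psi(T))\le\prod_iH(u_i)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $D=v_1\partial_\eta+v_2\partial_\theta$, evaluated at a point of $\Omega$. If $DC_\gamma\equiv0$ for the bivariate copula, then $v_1=v_2=0$.
\end{lemma}

\begin{proof}
Differentiating $\phi(C(u,v))=\phi(u)+\phi(v)$ shows that the continuous function $t\mapsto(D\phi)(\psi(t))$ is additive. It therefore equals $c_0t$ for some real $c_0$. From $B(\phi(u))=-\log u$ we get $DB+c_0tB'=0$, that is,
\begin{equation}\label{eq:lin}
v_1R(W_\theta(t))=-\frac{v_2\partial_\theta W_\theta(t)+c_0tW_\theta'(t)}{W_\theta(t)},\qquad R(s)=\frac{\partial_\eta\Lambda_\eta(s)}{s\Lambda_\eta'(s)} .
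\end{equation}
By \eqref{eq:Winf}, the right side is a constant plus $O(1/t)$ as $t\to\infty$. With $x=X_\eta(s)\sim\log s$ and $K_1=\frac{d}{d\eta}F_\eta(X_\eta(0))$,
\[
R(s)=\Big(1+\frac{\partial_\eta F_\eta(x)-K_1}{F_\eta'(x)}\Big)\big(1+O(1/s)\big).
\]
If $\eta=0$, Lemma~\ref{lem:lower} gives $R(s)=1-X_0(0)/x+O(1/s)$, which converges only at a logarithmic rate. If $\eta\ne0$, then \eqref{eq:L} and \eqref{eq:deta} give
\[
\frac{\partial_\eta F_\eta}{F_\eta'}=\frac{\partial_\eta\log w}{\eta L}-\frac{2(w-1)}{\eta^2(w+1)L}\sim\begin{cases}x/\eta,&\eta<0,\\-(1/\eta+b'/b)\,x,&\eta>0.\end{cases}
\]
Here we used $w\to0$ and $L\to1$ in the first case, and $w\to\infty$ and $1/L\sim\eta x$ in the second. Since $b'>0$ for $\eta>0$, and $K_1/F_\eta'$ is bounded by \eqref{eq:Fprime}, we get $|R(s)|\to\infty$. In every case \eqref{eq:lin} forces $v_1=0$.

It follows that $v_2\partial_\theta W_\theta+c_0tW_\theta'=0$. Put $s=1/t$, $\mu=2-\theta$, $y=Y_\theta(s)$ and $K_2=\frac d{d\theta}N(Y_\theta(0))$. The equation becomes
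\[
N'(y)\{v_2(1+s)+c_0\mu s\}=v_2\{\partial_\theta N(y)-K_2\}\sqrt{\mu^2(1+s)^2-1}.
\]
It extends to $s\in\HH$ by analytic continuation. Let $\mu(1+s)\to1$ and then $\mu(1+s)\to-1$, so that $y\to2$ and $y\to2+i\pi$ respectively. By admissibility, $N'$ is nonzero and $\partial_\theta N$ is finite at both points. So the affine function $v_2(1+s)+c_0\mu s$ has two distinct zeros, and $v_2=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mle}]
Suppose that two parameters give the same $d$-variate copula. The bivariate margins then agree, so $\phi_{\gamma_1}\circ\psi_{\gamma_2}$ is additive, hence linear. The copulas therefore agree in all dimensions, and Proposition~\ref{prop:tail} gives $\gamma_1=\gamma_2$.

Take $\delta<1/(8d)$ in Lemma~\ref{lem:env}. By H\"older's inequality and the uniformity of the margins, $\E\,\Gamma^4$ is bounded by one finite constant under all copulas. So $I(\gamma)$ is finite. It is continuous by uniform integrability, because the scores are continuous in $\gamma$, and $c_\gamma$ is continuous in $L^1$ by Scheff\'e's lemma. A model with continuously differentiable $\gamma\mapsto\sqrt{c_\gamma(\bm u)}$ and finite, continuous information is differentiable in quadratic mean \citep[Lemma 7.6]{vdV1998}.

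If $v^\top I(\gamma)v=0$, then $Dc_\gamma=0$ almost everywhere. Differentiability in quadratic mean implies differentiability in $L^1$, so integration gives $DC_\gamma\equiv0$ for the bivariate margin. By Lemma~\ref{lem:indep}, $v=0$. Thus $I(\gamma)$ is positive definite.

The convex hull of $K$ is a compact subset of $\Omega$. Covering it by finitely many neighborhoods from Lemma~\ref{lem:env}, and enlarging the constant in $\Gamma$, gives
\[
|\log c_{\gamma_1}(\bm u)-\log c_{\gamma_2}(\bm u)|\le\Gamma(\bm u)\,|\gamma_1-\gamma_2|,\qquad\gamma_1,\gamma_2\in K .
\]
Hence the averaged log-likelihood ratio converges uniformly on $K$ to its expectation. That expectation is continuous and, by identifiability, has its only maximum at $\gamma_0$. So $\hat\gamma_n$ is consistent \citep[Example 19.7 and Theorem 5.7]{vdV1998}.

Theorem 5.39 of \citet{vdV1998} states that a consistent maximum likelihood estimator is asymptotically $\mathcal N(0,I(\gamma_0)^{-1})$ under three conditions: differentiability in quadratic mean at the interior point $\gamma_0$, nonsingular information, and a local Lipschitz bound on the log-density with square-integrable constant. All three have been verified.
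\end{proof}

\end{document}
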